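# The Optimal Tradeoff Between Downlink, Uplink, and Differential Privacy for Device Clustering in Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the communication cost of private device clustering in clustered federated learning (CFL) is determined up to absolute constants. A base station (BS) holds $K\le d$ arbitrary models in $\mathbb R^d$, and a user holds $n$ Gaussian records centered at one of them. They interact for any number of rounds, using $a$ uplink bits, $b$ downlink bits beyond one model delivery, and a record-level $\rho$-zCDP privacy budget. With $A=\min\{a,n\rho\}\ge C_0\log^3 d$, we prove that the minimax squared error is of order

$$\frac1n\left[\log K+\frac dA\,\log\Big(1+\frac{KA}{A+b}\Big)\log\Big(2+\frac b{dA}\Big)\right].$$

The converse also holds for entire CFL training algorithms with any number of users and BSs. The rate is attained by a polynomial-time scheme that needs no separation between the models. In particular, when $n\rho\le K^{1-\varepsilon}$, the accuracy of a full broadcast requires $\Omega(Kd)$ downlink bits, a constant number per parameter of every model. When $A\ge d$, it requires no extra downlink.

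## I. Introduction

CFL handles heterogeneous data by training one model for each group of similar devices. Each device must therefore be matched to a model, and this raises three difficulties. First, a device that chooses its own model usually downloads all $K$ candidates. Second, a server that chooses for the device needs a high-dimensional summary of its data. Finally, under differential privacy (DP), every uplink message consumes privacy budget.

Several works [1]–[6] have designed clustering rules under these constraints. The authors in [2] broadcast all models and let each device select the one with the smallest loss. The work in [1] added gradient similarity to this rule and optimized wireless resources and DP noise, stressing the delay of sending many models. Its convergence bound treats the misclustering probabilities as unknown parameters. The authors in [3], [4] privatized the selected identity. The works in [5], [6] reduced the downlink by one-shot clustering and by local gating. However, these works analyze particular rules. They do not show whether the $K$-fold downlink is necessary, or how the answer depends on privacy.

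Related limits are known in communication complexity [7]–[13]. The authors in [7] showed that perfectly hiding an index from a single server requires downloading its database. For $(1+\epsilon)$-approximate nearest neighbor search, the work in [8] showed that the querier sends $\Omega(\epsilon^{-2}\log K)$ bits or the server sends $K^{1-\delta}$ bits. One-way sketches were studied in [9]. The authors in [10] found the interactive cost of estimating one correlation, and [11], [12] treated the search for one signal among many. The work in [13] converted communication bounds into privacy bounds. However, record-level DP does not hide the cluster identity, so [7] does not apply. The other results do not give the tradeoff between the two link directions under a privacy constraint.

This paper determines that tradeoff for the Gaussian location model. The contributions are as follows.

- We prove a converse for all interactive protocols, with no loss of logarithmic factors. It combines a stopped version of the data processing inequality of [10] with a transportation argument. The latter raises the downlink requirement from $Kd/\log K$ to $Kd$.
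- We give a matching scheme for arbitrary models. When $b\lesssim dA$, the BS eliminates candidates using private one-bit answers. For larger $b$, the user first guides the BS to a low-dimensional subspace.
- We identify privacy ranges in which the necessary and sufficient extra downlink is $\Theta(Kd)$, $\Theta(Kd/\log K)$, and zero.

Section II formulates the problem, Section III states the minimax rate, Section IV presents the scheme, and Section V concludes. The longer proofs are in the appendices.

## II. System Model and Problem Formulation

A BS holds models $w_1,\dots,w_K\in\mathbb R^d$. A user with unknown task identity $J$ holds independent records $x_1,\dots,x_n\sim N(\mu,I_d)$, where $\mu=w_J$. Under the loss $\frac12|w-x|^2$, the excess loss of $w$ is $\frac12|w-\mu|^2$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Logarithms are natural, and $c,C$ are positive absolute constants that may change between lines.

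### A. General Procedure of Device Clustering

*1) Interaction:* The user and the BS exchange bits, with public and private randomness. The past bits and the public randomness determine who speaks next.

*2) Model delivery:* The BS selects an index $\hat J$ and delivers $w_{\hat J}$ exactly. This delivery is free, since ordinary federated learning also sends one model.

*3) Output:* The user computes $\hat w\in\mathbb R^d$ from everything that it has seen.

### B. Data Transmission and Privacy Model

Every execution uses at most $a$ uplink bits and $b$ downlink bits in step 1. For every choice of models, the map from the records to the public randomness and the exchanged bits must satisfy $\rho$-zero-concentrated DP (zCDP) [14]. That is, for datasets differing in one record, the output laws have Rényi divergence at most $\rho\alpha$ at every order $\alpha>1$.

We use three facts from [14]. Under $\rho$-zCDP, the relative entropy between such laws is at most $\rho$. An $\epsilon$-DP mechanism is $\epsilon^2/2$-zCDP. The zCDP parameters add under adaptive composition.

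### C. Problem Formulation

The minimax error is

$$R^*=\inf\Big\{r^2:\ \text{some protocol has }\Pr(|\hat w-w_J|>r)\le\tfrac1{10}\ \text{for all }w_1,\dots,w_K,J\Big\}.$$

Determining $R^*$ is difficult for two reasons. First, feedback lets the BS concentrate its bits on promising models, and one message may mix many models. Second, the models may be arranged at many distance scales, none of which is known to the user.

## III. Analysis of the Minimax Clustering Error

Define

$$A=\min\{a,n\rho\},\qquad T=\frac{KA}{A+b},\qquad Q=\frac b{dA},$$

$$\Psi=\log K+\frac dA\log(1+T)\log(2+Q).$$

**Theorem 1.** *There are absolute constants $c,C,C_0$ such that, for all $2\le K\le d$, $n\ge1$, $b\ge0$, and $A\ge C_0\log^3d$,*

$$c\,\Psi/n\ \le\ R^*\ \le\ C\,\Psi/n .$$

*The lower bound requires only $A\ge\log d$.*

**Proof.** The lower bound is proved in Appendix A. The upper bound is Theorem 2 with $\Delta=0$. ∎

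Theorem 1 shows that a privacy budget $\rho$ acts like an uplink of $n\rho$ bits. The term $\log K$ is the error of a user that knows all models. The additional error has three regimes.

| Downlink budget | Order of $\Psi-\log K$ |
|---|---|
| $b\le KA$ | $(d/A)\log(1+T)$ |
| $KA\le b\le dA$ | $Kd/b$ |
| $b\ge dA$ | $(Kd/b)\log(2+Q)$ |

Since $\log(1+T)\le KA/b$ and $x^{-1}\log(2+x)$ is decreasing, for $A\ge\log d$ we have

$$\Psi\le\log K+\log(2+K/A)\le C\log K\qquad\text{when } b\ge Kd. \tag{1}$$

The converse does not depend on the models being known in advance.

**Proposition 1.** *Consider any CFL training algorithm for this data model, with any number of users, BSs, and iterations, and with $2\le K\le d$. Suppose that one user sends at most $a$ bits and receives at most $b$ bits in total, and that its exchanged messages are $\rho$-zCDP in its records. If $A\ge\log d$, then on some instance its final model has squared error above $c\Psi/n$ with probability greater than $1/10$.*

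**Proof.** A BS that knows the true models can generate the data of all other users and simulate the rest of the network. Averaging over these data preserves zCDP. The result is a protocol of Section II, so Theorem 1 applies. ∎

We next find the downlink needed to match a full broadcast. Fix a sufficiently large constant $C'$, and let $b^*$ be the least $b$ for which $nR^*\le C'\log K$.

**Proposition 2.** *Under the assumptions of Theorem 1:*

1. *If $A\le K^{1-\varepsilon}$ and $K$ is large in terms of $\varepsilon$, then $b^*=\Theta_\varepsilon(Kd)$.*
2. *If $K\le A\le cd/\log K$, then $b^*=\Theta(Kd/\log K)$.*
3. *If $A\ge d$, then $b^*=0$.*

**Proof.** For sufficiency, substitute $b=Kd$, $b=Kd/\log K$, and $b=0$ into $\Psi$.

In case 1, take $b=\delta Kd$ for a small fixed $\delta$. For large $K$, we have $\Psi\ge c\delta^{-1}\log(\delta K^\varepsilon)\ge c\delta^{-1}\varepsilon\log K$, so this budget is insufficient.

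In case 2, the requirement $\Psi\le C\log K$ forces $T\le1$. It then forces $Kd/(A+b)\le C\log K$, which gives the claim because $A\le cd/\log K$. ∎

Hence, in case 1, no compression, mixing, or scheduling of the models reduces the $Kd$ downlink of [1]–[4] by more than a constant factor while preserving the order of the accuracy. Since $R^*$ is monotone in the budgets, this converse extends to smaller $A$. It holds however large the uplink bandwidth is, provided that $n\rho\le K^{1-\varepsilon}$.

## IV. Probe-Based Private Device Clustering

We now allow the BS to hold approximate models: one of them, $w_*$, is within a known distance $\Delta$ of $\mu$. The scheme draws on sign sketches [15], periodic one-bit quantization [16], data thinning [17], median elimination [18], matching pursuit [19], and the exponential mechanism [20]. We write $\chi(u)=e^{\sqrt{-1}\,u}$.

### A. Components of the Scheme

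*1) Probes:* A probe is specified by a subspace $H$ known to the BS, and by public parameters $h=\dim H$, $\ell\in\{0,\dots,d\}$, and $\omega>0$. The BS draws $u$ uniformly from the unit sphere of $H$. It sends the $\ell$ signs of $\langle g_j,u\rangle$, where the $g_j$ are public standard Gaussian vectors. Both parties compute

$$v=\frac1{\sqrt\ell}\sum_{j=1}^\ell \operatorname{sign}(\langle g_j,u\rangle)\,g_j,\qquad \nu=\frac{\omega\tau v}{\max\{|v|,\sqrt d\}},$$

where $\tau$ is public and uniform on $[0,1]$. If $\ell=0$, we set $v=g_1$. Define

$$\beta=\frac{1+\ell/h}d,\qquad [e]_H^2=\frac{|e|^2+(\ell/h)|P_He|^2}{d},$$

where $P_H$ is the orthogonal projection onto $H$.

**Lemma 1.** *For every $e\in\mathbb R^d$,*

$$c\min\{1,\omega^2[e]_H^2\}\le\mathbb E|\chi(\langle\nu,e\rangle)-1|^2\le\omega^2[e]_H^2 .$$

*The matrix $V$ whose rows are $q$ independent probes satisfies $\|V\|^2\le C\omega^2(1+q\beta)$ with probability at least $1-4e^{-q}$.*

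*2) Low-sensitivity features:* Let $M=\max\{1,\lceil|\nu|\rceil\}$, and let $\operatorname{proj}$ be the projection onto the complex unit disk. The user computes

$$\Phi_\nu(x)=\Big[\operatorname{proj}\Big(\frac{e^{|\nu|^2/(2M^2)}}n\sum_{j=1}^n\chi(\langle\nu,x_j\rangle/M)\Big)\Big]^M .$$

**Lemma 2.** *Suppose that $|\nu|\le\sqrt n/3$.*

*(a) $\mathbb E|\Phi_\nu-\chi(\langle\nu,\mu\rangle)|^2\le2|\nu|^2/n$, and $\mathbb E\Phi_\nu=\kappa_\nu\chi(\langle\nu,\mu\rangle)$ with $\kappa_\nu\in[\frac12,1]$.*

*(b) Replacing one record changes $\Phi_\nu$ by at most $6/\sqrt n$.*

*(c) For probes with matrix $V$, the map $x\mapsto(\Phi_{\nu_i}(x))_i$ is $2\|V\|/\sqrt n$-Lipschitz.*

*3) Independent copies:* Given weights $p_j$ with sum one, the user stacks each record with independent standard Gaussian vectors. It mixes them by an orthogonal matrix whose first column is $(\sqrt{p_j})_j$. This gives independent datasets with records $N(\sqrt{p_j}\mu,I_d)$, and unused weight is discarded.

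A stage of weight $p$ uses a fresh copy and scales all models and radii by $\sqrt p$. Given the auxiliary noise, each original record affects one record of each copy. Hence the privacy costs of the stages add.

*4) Comparison stage:* Given a radius $r$, the BS sends $q$ probes with $\omega^2=\min\{n/9,\,1/(\beta r^2)\}$. With independent public uniform phases $\phi_i$, the user returns signs $Y_i$, drawn independently with

$$\Pr(Y_i=1)=\tfrac12+\tfrac14\operatorname{Re}\big(\chi(\phi_i)\Phi_{\nu_i}(x)\big).$$

By Lemma 2(b), each sign is $6/\sqrt n$-DP, and hence $18/n$-zCDP. The BS gives a candidate $w$ the score

$$S(w)=\sum_{i=1}^qY_i\cos(\langle\nu_i,w\rangle+\phi_i).$$

**Lemma 3.** *There is an absolute constant $L\ge1$ with the following property. If $|\mu-w_*|\le r/L$, $w-w_*\in H$, and $|w-w_*|\ge r$, then*

$$\Pr\big(S(w)\ge S(w_*)\big)\le C\exp\big(-c\min\{q,\ nr^2,\ nr^2q\beta\}\big).$$

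Lemmas 1–3 are proved in Appendix B.

### B. Clustering Procedure

The first routine takes $K$ vectors whose differences lie in a subspace of dimension $h_0\le d$. Its parameters are $\ell$ and a reduction factor $\lambda\ge2$. For a large constant $C_2$, set

$$r^2=C_2\Big(\Delta^2+\frac1n\Big[\log K+\frac{d\log\lambda}{A(1+\ell/h_0)}+\frac{Kd}{A\lambda(1+\ell)}\Big]\Big). \tag{2}$$

A comparison of weight $p$ on $N$ candidates uses $q=\lfloor pA/60\rfloor$ probes. Its subspace has dimension $\min\{h_0,N\}$ and contains the differences of the candidates.

**Algorithm 1 (Elimination at the BS).**

1. If $K$ is below a large constant $K_0$, or $\lambda\ge K^{1/4}$, run one comparison of weight $1$ and return the winner.
2. Otherwise, set $F=\lceil\log_2\log K\rceil+1$, $N_0=K$, and $N_j=\lceil K/(2^{j-1}\lambda)\rceil$ for $1\le j\le F$. For $j=0,\dots,F-1$:
   - Call a candidate *crowded* if at least $N_{j+1}/2$ current candidates lie at distance less than $r$ from it. Copy a maximal $2r$-separated set of crowded candidates into a reserve.
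   - Run a comparison of weight $p_j=1/(4(j+1)^2)$, and keep the $N_{j+1}$ highest scores.
3. Pool the survivors and the reserve, padding by repetition to size $\lfloor 2K/(\lambda\log K)\rfloor$. Run a comparison of weight $1/2$ and radius $3Lr$, and return the winner.

**Lemma 4.** *If $A\ge C_2\log K$, Algorithm 1 returns a vector within $Cr$ of $\mu$ with probability at least $0.97$. It uses at most $A/60$ uplink bits and $A\ell/60$ downlink bits, and it is $\rho/3$-zCDP.*

Algorithm 1 spends at most $d$ downlink bits per uplink bit, so it cannot exploit a larger downlink. The second routine is for $Q\ge Q_0$, a large constant, and $m:=b/d=AQ\le K$. Set

$$r_1^2=C_3\Big(\Delta^2+\frac{\log K+(K/m)\log Q}{n}\Big).$$

The routine starts from a model $w^\circ$ with $|\mu-w^\circ|^2\le Qr_1^2$. For a small constant $\vartheta$, let $R_j^2=r_1^2(1-\vartheta)^{-j}$. Let $I=O(\log Q)$ be the least index with $R_I^2\ge Qr_1^2$. Define

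$$p_j=c_1\max\{(1-\vartheta)^{j/2},1/I\},\qquad s=\lceil C_4\log Q\rceil,\qquad h_j=\Big\lceil\frac{8Ks}{p_jm}\Big\rceil,$$

where $c_1$ is a constant that makes $\sum_{j=1}^Ip_j\le1$.

**Algorithm 2 (Subspace pursuit at the user).** Start with $U=\{0\}$. For $j=I,\dots,1$, use a copy of weight $p_j$ as follows.

1. The BS splits the models into $\lceil K/h_j\rceil$ groups of size at most $h_j$. It splits the groups into at most $\lceil A/Q\rceil$ blocks of at most $Q^2$ groups.
2. For each group $\Gamma$, it chooses an $h_j$-dimensional subspace $H_\Gamma\subseteq U^\perp$ containing $P_{U^\perp}(w_k-w^\circ)$ for all $k\in\Gamma$.
3. It sends $s$ probes for each $H_\Gamma$, with $\ell=d$ and $\omega^2=h_j/(p_jR_j^2)$. With each probe it sends the phase $\phi_i=\sqrt{p_j}\langle\nu_i,w^\circ\rangle \bmod 2\pi$, rounded to a small constant precision.
4. The user computes $S_\Gamma=\big(\frac1s\sum_i|\Phi_{\nu_i}-\chi(\phi_i)|^2\big)^{1/2}$. In each block, it reports one group with probability proportional to $e^{sS_\Gamma}$.
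5. The BS adds the reported subspaces to $U$.

**Lemma 5.** *Under the assumptions of Theorem 1, Algorithm 2 ends with $\dim U\le K/Q$. With probability at least $0.99$, $\mu$ is within $r_1$ of $w^\circ+U$. The algorithm uses at most $A/3$ uplink bits and $b/2$ downlink bits, and it is $\rho/3$-zCDP.*

Lemmas 4 and 5 are proved in Appendix C.

### C. Accuracy, Implementation, and Complexity Analysis

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that some model is within a known distance $\Delta$ of $\mu$. There is a protocol within the budgets $(a,b,\rho)$ for which, with probability at least $0.9$,*

$$|w_{\hat J}-\mu|^2\le C(\Delta^2+\Psi/n).$$

**Proof.** By (1), we may assume $b\le Kd$.

Suppose first that $Q<Q_0$. Run Algorithm 1 with $h_0=K$, $\ell=\min\{d,\lfloor b/A\rfloor\}$, and $\lambda=2+T$. Then $1+\ell\ge c(A+b)/A$, and so $1+\ell/K\ge\max\{1,c/T\}$. The last two terms in the bracket of (2) sum to at most

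$$C\frac dA\Big(\min\{1,T\}\log(2+T)+\frac T{2+T}\Big)\le C\frac dA\log(1+T).$$

Lemma 4 gives the claim.

Now suppose that $Q\ge Q_0$. Use three copies of weight $1/3$, which changes only constants.

First, run Algorithm 1 with $h_0=K$, $\ell=d$, and $\lambda=2$. It returns $w^\circ$ with

$$|\mu-w^\circ|^2\le C\big(\Delta^2+(\log K+K/A)/n\big)\le Qr_1^2,$$

provided that $C_3$ is large. Second, run Algorithm 2.

Third, keep the models within $2r_1$ of $w^\circ+U$, project them onto this affine subspace, and pad the list to size $K$. The model $w_*$ is kept, and its projection is within $2r_1$ of $\mu$. Run Algorithm 1 on the projections with $h_0=\lceil K/Q\rceil$, $\ell=d$, $\lambda=Q$, and $2r_1$ in place of $\Delta$. The bracket in (2) is at most $C(\log K+(K/m)\log Q)$. Hence the model whose projection wins is within $Cr_1$ of $\mu$, and $r_1^2\le C(\Delta^2+\Psi/n)$.

The three steps fail with total probability at most $0.07$, and their costs fit within the budgets. ∎

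When $\Delta=0$ and the models are separated by more than $C\sqrt{\Psi/n}$, Theorem 2 gives $\hat J=J$ with probability at least $0.9$. Privacy holds even against a dishonest BS, since $|\nu|\le\omega$ for any received signs. The scheme uses $O(\log K)$ rounds. Its number of arithmetic operations is polynomial in $K$, $d$, $n$, and $A$.

## V. Conclusions

We determined, up to absolute constants, the minimax error of device clustering under joint downlink, uplink, and privacy constraints. Privacy alone can force a device to download a constant number of bits per parameter of every model.

The converse covers full training, and any problem class that contains the Gaussian location model. The matching scheme is specific to that model and assumes that the BS already holds approximate models. Matching bounds for general losses, for $K>d$, and for $A$ below $C_0\log^3d$ remain open.

## Appendix A: Proof of the Lower Bound in Theorem 1

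Let $\gamma$ denote the standard Gaussian measure. We use two published results.

**Fact 1** [10, Theorem 5]. Let $(y,u)$ consist of independent pairs of standard Gaussians with correlation $\eta$. If $\Pi$ is the transcript of an interactive protocol between the holders of $y$ and $u$, then

$$I(y;u)-I(y;u|\Pi)\le\eta^2I(y,u;\Pi).$$

If only the holder of $y$ speaks, this reads $I(u;\Pi)\le\eta^2I(y;\Pi)$.

**Fact 2** [21]. Every law $P$ has a coupling $(X,Z)$ with $\gamma$ such that $\mathbb E|X-Z|^2\le2D(P\|\gamma)$.

### Step 1: Reductions

Let $w_k$ be $\sigma$ times the $k$-th basis vector, with $n\sigma^2=\frac12\log K$, and let $J$ be uniform. Then $I(J;x)\le\frac14\log K$. By Fano's inequality, recovering $J$ with probability $0.9$ requires $I(J;x)\ge0.4\log K$. Hence $nR^*\ge\frac14\log K$.

By (1), this settles the case $b\ge Kd$. It also settles the case $b\le Kd$, $A\ge d$, where $\Psi\le C\log K$. We therefore assume $b\le Kd$ and $\log d\le A\le d$.

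Append $\hat J$ to the transcript $\Pi$. The number of downlink bits is then at most $b'=b+\lceil\log_2K\rceil$, and

$$b'\le b+CA,\qquad\log(b'+1)\le CA.$$

All densities and information quantities below are conditional on the public randomness.

### Step 2: The prior and the information budgets

Fix $0<t\le1/4$. Let $\theta_0,\dots,\theta_K$ be independent standard Gaussian vectors. Put $w_k=\sqrt{t/n}\,\theta_k$ and $\theta=(\theta_1,\dots,\theta_K)$.

Under $P_k$, the records have mean $\sqrt{t/n}\,\theta_k$. Thus they are independent of the BS's models under $P_0$. The normalized sample mean $y=\sqrt{n/(1+t)}\,\bar x$ is standard Gaussian. Under $P_k$, it has correlation $\eta=\sqrt{t/(1+t)}$ with $\theta_k$. The residuals $x_j-\bar x$ act as private coins of the user.

We claim that

$$I_0(\theta;\Pi)\le b',\qquad I_k(y;\Pi|\theta)\le2A\quad(0\le k\le K). \tag{3}$$

Given the user's data and coins, at most $2^{b'}$ transcripts are possible. This proves the first bound. In the same way, $I_k(y;\Pi|\theta)\le a$.

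Given $(\theta,\mu)$, the records are independent. Hence, as in [13], [14],

$$I_k(x;\Pi|\theta,\mu)\le\sum_jI_k(x_j;\Pi|x_{-j},\theta,\mu)\le n\rho .$$

For $k\ge1$, $\theta$ determines $\mu$, and (3) follows. For $k=0$, the chain rule and Fact 1 give

$$I_0(y;\Pi|\theta)\le I_0(\theta_0;\Pi|\theta)+n\rho\le\eta^2I_0(y;\Pi|\theta)+n\rho,$$

which also yields (3).

### Step 3: An accurate protocol must single out the true model

Fix $k\ge1$, and regard the other models as private coins of the BS. By the rectangle property of protocols, every prefix $\pi$ satisfies

$$\Pr(\pi\mid y,\theta_k)=P_0(\pi)f_\pi(y)G_\pi(\theta_k)$$

under both $P_0$ and $P_k$. Here $f_\pi$ and $G_\pi$ are the $P_0$-posterior densities of $y$ and $\theta_k$ relative to $\gamma$. The function $G_\pi$ changes only at downlink bits.

Let $W_k$ be the delivered model if $\hat J\ne k$, and a blank symbol otherwise. Extend $G$ by one step, to the posterior density given $(\Pi,W_k)$. Set

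$$B=1+A+20b'/K\le Cd .$$

Let $E_k$ be the event that $\hat J=k$ or that $G(\theta_k)$ exceeds $e^B$ at some step.

*The events $E_k$ are unlikely under $P_0$.* Let $u_k$ be the $P_0$-probability that $G(\theta_k)$ exceeds $e^B$ at some step. If $\theta_k$ is made independent of $(\Pi,W_k)$, this probability becomes at most $e^{-B}u_k$, by a change of measure at the first crossing. Data processing gives

$$I_0(\theta_k;\Pi,W_k)\ge u_kB+(1-u_k)\log(1-u_k)\ge u_k(B-1).$$

Given $\Pi$, apply the chain rule for relative entropy with $\theta_{\hat J}$ first. Then use superadditivity relative to the product prior on the other models. This gives $\sum_kI_0(\theta_k;\Pi,W_k)\le I_0(\theta;\Pi)\le b'$. Therefore

$$\frac1K\sum_{k=1}^KP_0(E_k)\le\frac1K+\frac{b'}{K(B-1)}\le\min\{0.55,\ C/T\}. \tag{4}$$

*The event $E_k$ is likely under $P_k$.* Let $\tilde P$ draw $(\theta_k,x)$ as $P_k$ does, and then draw $(\Pi,W_k)$ from its $P_0$-law given the user's data and coins. Then $dP_k/d\tilde P$ is the final value of $G(\theta_k)$.

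Under $\tilde P$, given these variables other than $\theta_k$, we have $\theta_k\sim N(\eta y,(1-\eta^2)I_d)$. Under this law, a ball of squared radius $\epsilon_0d$ has probability at most $\Pr(\chi_d^2\le2\epsilon_0d)\le(2e\epsilon_0)^{d/2}$. Since $B\le Cd$, a small absolute constant $\epsilon_0$ gives

$$P_k\big(E_k^c,\ |\hat w-w_k|^2\le\epsilon_0td/n\big)\le e^B(2e\epsilon_0)^{d/2}\le0.1 .$$

Consequently, if $nR^*<\epsilon_0td$, some protocol satisfies

$$P_k(E_k)\ge0.8\qquad\text{for all }k\ge1. \tag{5}$$

It remains to contradict (5) for suitable values of $t$.

### Step 4: The stopped protocol

Let $\Pi'$ be the transcript of the following modified protocol. In place of the first bit that would take $G(\theta_k)$ above $e^B$, the BS sends a stop symbol and ends the protocol. Since $\Pi'$ is a function of $(\Pi,\theta_k)$, (3) gives $I_k(y;\Pi'|\theta_k)\le2A$.

Consider the reference law that draws $\Pi$ from $P_0(\cdot|y)$. It then stops at one of the $b'$ downlink positions, or not at all, uniformly at random. The law of $\Pi'$ given $(y,\theta_k)$ is pointwise at most $(b'+1)e^B$ times this reference. Hence

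$$I_k(\theta_k;\Pi'|y)\le B+\log(b'+1).$$

Let $\mathcal D=I_k(y;\theta_k)-I_k(y;\theta_k|\Pi')$. The chain rule gives

$$I_k(y,\theta_k;\Pi')=I_k(y;\Pi'|\theta_k)+I_k(\theta_k;\Pi'|y)+\mathcal D .$$

Since $\eta^2/(1-\eta^2)=t$, Fact 1 implies

$$\mathcal D\le t\big(2A+B+\log(b'+1)\big)\le CtA(1+1/T).$$

The relative entropy between the $P_k$-law and the $P_0$-law of $(y,\theta_k,\Pi')$ equals $I_k(y;\theta_k)$. Under $P_0$, the vectors $y$ and $\theta_k$ are independent given $\Pi'$. So the conditional term for $y$ given $(\theta_k,\Pi')$ is at least $I_k(y;\theta_k|\Pi')$. As in [10], it follows that the relative entropy between the two laws of $(\theta_k,\Pi')$ is at most $\mathcal D$.

The conditional probability of $E_k$ given $(\theta_k,\Pi')$ is the same under both laws. Choose $k$ for which $P_0(E_k)$ is at most the average in (4). By (5) and data processing, $\mathcal D\ge c\log(2+T)$. Thus

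$$t\ge\frac{c\log(2+T)}{A(1+1/T)}\ge\frac{c\log(1+T)}A .$$

A sufficiently small multiple of $\log(1+T)/A$ violates this inequality. It is also at most $1/4$, because $T\le K\le d$ and $A\ge\log d$. Hence

$$nR^*\ge c(d/A)\log(1+T).$$

With Step 1, this proves the lower bound when $Q\le2$.

### Step 5: The transportation bound

Assume $Q\ge2$. Write $\mathcal O_\eta f(u)=\mathbb Ef(\eta u+\sqrt{1-\eta^2}\,z)$, where $z\sim\gamma$. By the rectangle property, the likelihood ratio of $(\theta,\Pi)$ between $P_k$ and $P_0$ is $L_k=\mathcal O_\eta f_\Pi(\theta_k)$. Each $E_k$ is a function of $(\theta,\Pi)$, so (4) and (5) give

$$\frac1K\sum_k\mathbb E_0(1-L_k)_+\ge0.25. \tag{6}$$

*Smoothing the user's side.* Put $\alpha=\int f_\Pi\log f_\Pi\,d\gamma$. By (3), $\mathbb E_0\alpha=I_0(y;\Pi)\le2A$. Let $F=\mathcal O_{1/\sqrt2}f_\Pi$ and $s=\sqrt2\eta$, so that $L_k=\mathcal O_sF(\theta_k)$. Jensen's inequality gives $\int F\log F\,d\gamma\le\alpha$.

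Gaussian integration by parts shows that $\nabla F(u)/F(u)$ is the mean of $z$ under the density $f_\Pi((u+z)/\sqrt2)/F(u)$. By Fact 2, its squared norm is at most twice the relative entropy of this density. Integrating against $F\,d\gamma$ gives $\int|\nabla F|^2/F\,d\gamma\le2\alpha$. By the Cauchy–Schwarz inequality,

$$\int|\nabla F|\,d\gamma\le\sqrt{2\alpha}. \tag{7}$$

*Coupling the BS's side.* Apply Fact 2 to the $P_0$-law of $\theta$ given $\Pi$. We obtain $\theta=Z+D$, where the $d\times K$ matrix $Z$ is standard Gaussian given $\Pi$, and $\mathbb E\sum_k|D_k|^2\le2b'$. Both $\theta$ and $Z$ are marginally standard Gaussian, and $K\le d$. Hence

$$\mathbb E\|D\|^2\le2\mathbb E\|\theta\|^2+2\mathbb E\|Z\|^2\le Cd. \tag{8}$$

Let $\delta_k=sD_k/\sqrt{1-s^2}$, and note that $s^2/(1-s^2)\le3t$. Define

$$\psi_k(z)=\min\{e^{\langle\delta_k,z\rangle-|\delta_k|^2/2},\Lambda\},\qquad\log\Lambda=10(1+6tb'/K).$$

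A Gaussian change of variables gives $L_k\ge\int F(sZ_k+\sqrt{1-s^2}z)\psi_k(z)\,d\gamma(z)$. Therefore

$$(1-L_k)_+\le\Big(1-\int\psi_k\,d\gamma\Big)+\Big|\int(F-1)\psi_k\,d\gamma\Big|+\Lambda\int\big|F(sZ_k+\sqrt{1-s^2}z)-F(z)\big|\,d\gamma(z).$$

We average each of the three terms over $k$ and take expectations.

The first term is at most $\Pr(|\delta_k|^2/2+|\delta_k|g>\log\Lambda)$ for $g\sim N(0,1)$. By Markov's inequality, this is at most $(1+|\delta_k|^2)/\log\Lambda$. Its average is at most $0.1$.

For suitable signs, the average of the second term over $k$ equals $\int(F-1)\psi\,d\gamma$, where $\psi=K^{-1}\sum_k\pm\psi_k$. The gradient of $\psi$ is a combination of the $\delta_k$ with coefficients bounded by $\Lambda/K$. Thus $\psi$ is $\Lambda\sqrt{3t/K}\,\|D\|$-Lipschitz. By Fact 2, the integral is at most this constant times $\sqrt{2\alpha}$. By (8) and the Cauchy–Schwarz inequality, its expectation is at most $C\Lambda\sqrt{tAd/K}$.

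For the third term, differentiate $F(z\cos\varphi+Z_k\sin\varphi)$ for $0\le\varphi\le\arcsin s$. Given $\Pi$, the position and the velocity are independent standard Gaussians. By (7), the expectation of the term is at most $C\Lambda\sqrt{tA}$.

Since $K\le d$, (6) now implies

$$0.15\le Ce^{60tb'/K}\sqrt{tAd/K}.$$

Take $t=c_2(K/b)\log Q$ for a small constant $c_2$. Then $t\le1/4$. Since $b'\le Cb$, the right side is at most $C\sqrt{c_2}\,Q^{1/4}\sqrt{(\log Q)/Q}$, which is below $0.15$. This contradiction proves $nR^*\ge c(Kd/b)\log Q$. With Step 1, the proof is complete. ∎

## Appendix B: Proofs of Lemmas 1–3

**Proof of Lemma 1.** For $\ell\ge1$, we have $v=\alpha u+\xi$, where $\alpha=\ell^{-1/2}\sum_j|\langle g_j,u\rangle|$. Given $u$, the vector $\xi\sim N(0,I-uu^\top)$ is independent of $\alpha$. Hence $v$ has mean zero and covariance $I+\frac2\pi\frac{\ell-1}hP_H$, so that

$$\tfrac13d[e]_H^2\le\mathbb E\langle v,e\rangle^2\le d[e]_H^2 .$$

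Write

$$\langle v,e\rangle=(\mathbb E\alpha)\langle u,e\rangle+(\alpha-\mathbb E\alpha)\langle u,e\rangle+\langle\xi,e\rangle .$$

Here $\mathbb E\alpha\le\sqrt\ell$, and $\alpha$ is a $1$-Lipschitz function of standard Gaussians. The three terms therefore have sub-Gaussian norms at most $C\sqrt{\ell/h}\,|P_He|$, $C|e|$, and $C|e|$. So $\langle v,e\rangle$ has sub-Gaussian norm at most $C\sqrt d\,[e]_H$. Both conclusions are immediate when $\ell=0$.

The upper bound follows from $|\chi(x)-1|\le|x|$. For the lower bound, use the Paley–Zygmund inequality together with $\mathbb E|v|^2\le2d$. With probability at least $c$, both $\langle v,e\rangle^2\ge d[e]_H^2/6$ and $|v|^2\le Cd$ hold. It remains to note that

$$\mathbb E_\tau|\chi(\tau x)-1|^2=2(1-\sin x/x)\ge c\min\{1,x^2\}.$$

A matrix with $q$ independent, centered, isotropic rows in $\mathbb R^h$ of bounded sub-Gaussian norm has squared norm at most $C(q+h)$, with probability at least $1-2e^{-q}$ [22, Theorem 4.6.1]. Apply this separately to the components of the $v_i$ in $H$ and in $H^\perp$. The matrix of the $v_i$ then has squared norm at most

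$$C(1+\ell/h)(q+h)+C(q+d)\le Cd(1+q\beta).$$

The matrix $V$ is obtained by multiplying its rows by scalars in $[0,\omega/\sqrt d]$. ∎

**Proof of Lemma 2.** Projection onto the disk commutes with rotations, so $\Phi_\nu(x)=\chi(\langle\nu,\mu\rangle)\Phi_\nu(x-\mu)$. For centered records, the argument of the projection has mean $1$ and variance

$$(e^{|\nu|^2/M^2}-1)/n\le2|\nu|^2/(M^2n).$$

The projection is $1$-Lipschitz, and $z\mapsto z^M$ is $M$-Lipschitz on the disk. This gives the second-moment bound. Conjugation symmetry shows that $\kappa_\nu$ is real, and $1-\sqrt2/3\le\kappa_\nu\le1$. This proves (a).

Replacing one record changes $\Phi_\nu$ by at most $2e^{1/2}M/n\le6/\sqrt n$, which proves (b).

For (c), we have $|\Phi_{\nu_i}(x)-\Phi_{\nu_i}(x')|\le\frac2n\sum_j|\langle\nu_i,x_j-x_j'\rangle|$. Square this, apply the Cauchy–Schwarz inequality, and sum over $i$. ∎

**Proof of Lemma 3.** Put

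$$z_i=\chi(\langle\nu_i,w_*\rangle)-\chi(\langle\nu_i,w\rangle),\qquad z_i'=\chi(\langle\nu_i,\mu\rangle)-\chi(\langle\nu_i,w_*\rangle).$$

Let $Z=\sum|z_i|^2$, $Z'=\sum|z_i'|^2$, and $\Xi=q\beta\omega^2r^2=\min\{q,q\beta nr^2/9\}$. Lemma 1 gives $\mathbb EZ\ge c\Xi$ and $\mathbb EZ'\le\Xi/L^2$. The summands are independent and lie in $[0,4]$. For large $L$, Chernoff bounds and Lemma 1 show that, with probability at least $1-Ce^{-c\Xi}$,

$$Z\ge c\Xi,\qquad Z'\le Z/16,\qquad\|V\|^2\le C\omega^2(1+q\beta).$$

Fix such probes. Given the records, $S(w_*)-S(w)$ is a sum of independent terms bounded by $|z_i|$. Its conditional mean is $\mathcal M(x)=\frac14\sum_i\operatorname{Re}(\Phi_{\nu_i}(x)\bar z_i)$. We have

$$\operatorname{Re}\big(\chi(\langle\nu_i,\mu\rangle)\bar z_i\big)\ge|z_i|^2/2-|z_i||z_i'|\ge|z_i|^2/4-|z_i'|^2 .$$

Hence Lemma 2(a) gives $\mathbb E\mathcal M\ge Z/32-Z'/4\ge Z/64$. By Lemma 2(c), $\mathcal M$ is $\|V\|\sqrt{Z/n}$-Lipschitz.

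Gaussian concentration and Hoeffding's inequality bound the error probability by $e^{-cnZ/\|V\|^2}+e^{-cZ}$. Finally, $nZ/\|V\|^2\ge cnr^2q\beta/(1+q\beta)$. ∎

## Appendix C: Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** The weights sum to at most one, so there are at most $A/60$ probes. This gives the communication and privacy bounds.

Each stage uses an independent copy, so Lemma 3 applies conditionally on the past. By (2), at a stage of weight $p$ with $N$ candidates, its bound is at most

$$C\exp\Big(-cC_2\min\Big\{p\log K,\ p^2\max\Big\{\log\lambda,\frac K{\lambda N}\Big\}\Big\}\Big). \tag{9}$$

In step 1, this is at most $CK^{-cC_2}$. A union bound finishes that case.

In step 2, suppose that $w_*$ is still a candidate at stage $j$. If it is crowded, the reserve receives a vector within $2r$ of it. If it is not crowded and is dropped, then at least $N_{j+1}/2$ candidates at distance at least $r$ score as high as it does. By Markov's inequality, this has probability at most $2N_j/N_{j+1}$ times (9).

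For $j=0$, this probability is at most $C\lambda^{1-cC_2}$. For $j\ge1$, we have $N_j\le2N_{j+1}$, $K/(\lambda N_j)\ge2^{j-2}$, and $\log K\ge2^{j-1}$. The probability is then at most $Ce^{-cC_2j}$. For large $C_2$, the sum over all stages is at most $0.01$. Outside this event, the pool contains a vector within $3r$ of $\mu$.

The open balls of radius $r$ around the vectors reserved at stage $j$ are disjoint. Hence there are at most $2N_j/N_{j+1}$ such vectors. Since $\lambda<K^{1/4}$ and $K\ge K_0$, the pool has size at most

$$N_F+2\lambda+4F\le2K/(\lambda\log K).$$

Thus (9) is at most $CK^{-cC_2}$ in step 3. With probability at least $0.98$, the winner is within $3Lr+3r$ of $\mu$. ∎

**Proof of Lemma 5.** Choose $\zeta\in(0,1]$ so that the lower bound in Lemma 1 is at least $2\zeta^2$ whenever $\omega^2[e]_H^2\ge1/4$. Set $\vartheta=\zeta^2/100$, and round the phases to within $\zeta/10$. We then choose $C_4$, next $C_3$, and finally $Q_0$ and $C_0$.

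Put $q=\lceil A/Q\rceil$. Since $Q\le d$ and $A\ge C_0\log^3d$,

$$q\log^3Q\le\epsilon A, \tag{10}$$

where $\epsilon$ can be made arbitrarily small by increasing $Q_0$ and $C_0$.

*Resources.* We have $s/p_j\le C\log^2Q$, and so $p_jm\ge8s$. Round $j$ therefore has at most $p_jm/(4s)$ groups. They fit into $q$ blocks of at most $Q^2$ groups. Each probe and its phase cost at most $2d$ bits, so the total downlink is at most $md/2=b/2$.

Next, $8s\le h_j\le C(K/m)\log^2Q$. By (10),

$$\dim U\le q\sum_jh_j\le C\epsilon AK/m\le K/Q .$$

In particular, $U^\perp$ always has room for $H_\Gamma$. Since $p_j^2R_j^2\ge c_1^2r_1^2$, we also have

$$\omega^2/n\le C/C_3. \tag{11}$$

So Lemma 2 applies, and each $S_\Gamma$ has sensitivity at most $6/\sqrt n$. Each report is $12s/\sqrt n$-DP. By (10), the total privacy cost is at most $72Iqs^2/n\le\rho/3$, and the total uplink is at most $Iq\lceil2\log_2Q\rceil\le A/3$.

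*Progress.* Let $e=P_{U^\perp}(\mu-w^\circ)$. Suppose that $|e|\le R_j$ before round $j$. We show that $|e|\le R_{j-1}$ afterwards, with probability at least $1-2/Q$. Since $|e|$ cannot increase, we may assume $|e|>R_{j-1}$.

For a group $\Gamma$, the quantity in Lemma 1 is

$$\omega^2\big[\sqrt{p_j}(\mu-w^\circ)\big]_{H_\Gamma}^2=\frac{h_j|\mu-w^\circ|^2}{dR_j^2}+\frac{|P_{H_\Gamma}e|^2}{R_j^2}. \tag{12}$$

The first term is at most $h_jQ/d\le C(\log^2Q)/A\le\vartheta$.

For the group containing $w_*$, the vector $e$ is within $\Delta$ of $H_\Gamma$. Hence $|P_{H_\Gamma}e|^2\ge|e|^2-\Delta^2\ge R_j^2/4$, and (12) is at least $1/4$. Call a group *poor* if $|P_{H_\Gamma}e|^2<\vartheta R_j^2$. For a poor group, (12) is at most $\zeta^2/50$.

Consider the root mean square of $|\chi(\sqrt{p_j}\langle\nu_i,\mu-w^\circ\rangle)-1|$ over the $s$ probes of a group. By Lemma 1 and Chernoff bounds, it is at least $\zeta$ for the group of $w_*$, and at most $\zeta/5$ for a poor group. Each statement fails with probability at most $e^{-cs}$.

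Since $s\beta\le2s/h_j\le1$, Lemma 1 gives $\|V\|\le C\omega$ except with probability $4e^{-s}$. Given such probes, consider the root mean square of $|\Phi_{\nu_i}-\chi(\sqrt{p_j}\langle\nu_i,\mu\rangle)|$. By Lemma 2, it has mean at most $\omega\sqrt{2/n}$ and is $C\omega/\sqrt{ns}$-Lipschitz in the records. By (11) and Gaussian concentration, it exceeds $\zeta/10$ with probability at most $e^{-s}$.

Take a union bound over the block containing $w_*$, and include the rounding error. Except with probability $CQ^2e^{-cs}\le1/Q$, the group of $w_*$ has $S_\Gamma\ge0.8\zeta$, and every poor group in that block has $S_\Gamma\le0.4\zeta$. The report for that block is then poor with probability at most $Q^2e^{-0.4\zeta s}\le1/Q$.

Adding a subspace that is not poor lowers $|e|^2$ by at least $\vartheta R_j^2$. This gives $|e|\le R_{j-1}$. Over all rounds, the failure probability is at most $2I/Q\le0.01$, and the final residual is at most $R_0=r_1$. ∎

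## References

[1] D. Wei, X. Xu, S. Mao, and M. Chen, "Optimizing communication and device clustering for clustered federated learning with differential privacy," arXiv:2507.07320, 2025.

[2] A. Ghosh, J. Chung, D. Yin, and K. Ramchandran, "An efficient framework for clustered federated learning," *NeurIPS*, 2020.

[3] "Differentially private clustered federated learning," arXiv:2405.19272, 2024.

[4] "Differentially private federated clustering with random rebalancing," arXiv:2508.06183, 2025.

[5] D. K. Dennis, T. Li, and V. Smith, "Heterogeneity for the win: One-shot federated clustering," *ICML*, 2021.

[6] M. Isaksson, R. Cöster, Š. Girdzijauskas, and S. Haridi, "Communication-efficient clustered federated learning in non-IID wireless networks," arXiv:2610.38970, 2026.

[7] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," *J. ACM*, 1998.

[8] A. Andoni, P. Indyk, and M. Pătraşcu, "On the optimality of the dimensionality reduction method," *FOCS*, 2006.

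[9] P. Indyk and T. Wagner, "Approximate nearest neighbors in limited space," *COLT*, 2018.

[10] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," *STOC*, 2019; arXiv:1901.09100.

[11] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *STOC*, 2016.

[12] Y. Dagan and O. Shamir, "Detecting correlations with little memory and communication," *COLT*, 2018.

[13] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," *COLT*, 2019.

[14] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.

[15] M. Charikar, "Similarity estimation techniques from rounding algorithms," *STOC*, 2002.

[16] P. T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inf. Theory*, 2012.

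[17] A. Neufeld, A. Dharamshi, L. L. Gao, and D. Witten, "Data thinning for convolution-closed distributions," *JMLR*, 2024.

[18] E. Even-Dar, S. Mannor, and Y. Mansour, "PAC bounds for multi-armed bandit and Markov decision processes," *COLT*, 2002.

[19] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Process.*, 1993.

[20] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[21] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[22] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
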